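# Binary Ordinal Search with Many Categories

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Method · 3 Examples · 4 Conclusion · A Generic proofs · B BOS Model proofs · C Estimation proofs

## Abstract

We ask what happens to the Binary Ordinal Search (BOS) model when the number $m$ of categories grows and the precision $\pi$ stays fixed. We determine every probability of the model up to factors depending only on $\pi$. The true category is returned with probability of order $m^{s-1}$ in the interior of the scale, where $s=(\sqrt{1+8\pi}-1)/2$, and of order $m^{\sqrt\pi-1}$ at its ends. We compute the exact asymptotic profile of the peak, and show that a mode at an end yields a product of two beta variables in the limit. These results give the order of the number of observations needed to recover the mode and of the number of features needed to separate two clusters. An interior mode can be located from $N$ observations with relative error $N^{-1/(1-s)}$ without knowing $\pi$, and this rate is optimal.

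**Keywords:** Ordinal data, Binary Ordinal Search, Scaling limit, Parameter estimation, Clustering

## 1 Introduction

Before ordinal data can be clustered, someone has to choose a scale. The same opinion can be recorded on five levels or on a hundred. A model of the response process should therefore say how the answers, and the information they carry, change when the scale is refined.

The BOS model of Biernacki and Jacques [2016] is well suited to this question. It describes an answer as the result of a noisy binary search for a true category $\mu$. Its precision $\pi$ refers to a single comparison, so it keeps its meaning when $m$ changes. Biernacki and Jacques studied qualitative properties of the distribution and fitted it on short scales. Michel, Ramlaoui and Rudkiewicz [2024] made long scales accessible through a polynomial-time recursion for the likelihood. They also suggested that making few comparisons need not make a wrong answer unlikely, and introduced the Globally Ordered Data (GOD) model for this reason. We know of no estimate, in these works or elsewhere, of how likely a wrong answer is as a function of $m$.

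The closest mathematical results concern partial match queries in random quadtrees. Flajolet et al. [1993] found the exponent $(\sqrt{17}-3)/2$ for a uniform query and $\sqrt2-1$ at the boundary, and Curien and Joseph [2011] treated a fixed query. Our two exponents take these values at the formal parameter $\pi=2$. We share with the latter paper the idea of controlling a fixed position by an average over positions. Beta limits are also known for several nested interval schemes [Devroye et al., 1986; McKinlay, 2015]. On the statistical side, fast rates for location families with singular densities are classical [Ibragimov and Has'minskii, 1981]. The BOS model is not a location family, and the main task is to find its singularity.

In this paper we answer the following question: *what does a BOS answer look like on a fine scale, and how much does it reveal about $\mu$?* We first give two-sided estimates valid for every $m$, every mode and every answer. We then identify the limit laws and the exact constants at the peak. Finally, we deduce matching upper and lower bounds for estimation and clustering.

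## 2 Method

This section states the results. The proofs for the BOS model are in the appendices.

### 2.1 Probabilistic model

The search starts from $\{1,\dots,m\}$. At each step a breakpoint $y$ is drawn uniformly in the current interval. This cuts the interval into at most three nonempty pieces: the categories below $y$, the singleton $\{y\}$, and the categories above $y$. With probability $\pi$ the piece closest to $\mu$ is kept. Otherwise a piece is chosen with probability proportional to its size. We write $P_m(x|\mu)$ for the probability that the search ends at $x$.

**Notations.** Throughout, $\pi\in(0,1)$ is the precision, and
$$q=1-\pi,\qquad r=\sqrt\pi,\qquad s=\frac{\sqrt{1+8\pi}-1}{2}.$$
Since $s(s+1)=2\pi$, we have $\pi<s<r<1$. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $\pi$. The model is invariant under reversal of the scale, so it suffices to describe $x\ge\mu$.

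### 2.2 Shape of the distribution

**Theorem 1 (Uniform estimate).** *For all $1\le\mu\le x\le m$,*
$$P_m(x|\mu)\asymp \frac{m^{r-1}\,\min(x,\,m-\mu+1)^{s-r}}{(x-\mu+1)^{s}}\left(\frac{m-x+1}{m-\mu+1}\right)^{\pi}.$$
*In particular, $P_m(\mu|\mu)\asymp m^{r-1}\min(\mu,m-\mu+1)^{s-r}$.*

Thus the probabilities decay with exponent $s$ around an interior mode and with exponent $r$ from a mode at an end. Towards the far end of the scale they vanish with exponent $\pi$. The proof is in Appendix B.2.

### 2.3 Limit laws

**Definition 1 (Continuous search).** Let $t\in[0,1]$. Starting from $[0,1]$, repeatedly cut the current interval at a uniform point. Keep the piece closest to $t$ with probability $\pi$, and otherwise choose a piece proportionally to its length. Let $Z_t$ be the point to which the intervals shrink.

**Theorem 2 (Continuous scale).** *If $X_m\sim P_m(\cdot|\mu_m)$ and $\mu_m/m\to t$, then $X_m/m\to Z_t$ in law. The variable $Z_t$ has a density $f_t$, with*
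$$f_t(x)\asymp \min(x,1-t)^{s-r}(x-t)^{-s}\left(\frac{1-x}{1-t}\right)^{\pi}\qquad(t<x<1),$$
*and the reflected estimate for $x<t$. Moreover, $Z_0$ has the law of a product of independent $\mathrm{Beta}(1-r,r)$ and $\mathrm{Beta}(1+r,1+\pi-r)$ variables. Equivalently,*
$$\varphi(z):=\mathbb E Z_0^z=\frac{\Gamma(1-r+z)\,\Gamma(1+r+z)\,\Gamma(2+\pi)}{\Gamma(1-r)\,\Gamma(1+r)\,\Gamma(1+z)\,\Gamma(2+\pi+z)}\qquad(z\ge0).$$

**Corollary 1 (Identifiability).** *The laws of $Z_t$ for $(t,\pi)\in[0,1]\times(0,1)$, together with the uniform law, are linearly independent. Hence all their finite mixtures are identifiable.*

**Definition 2 (Peak profile).** Let $(D_0,D_1,D_2)\sim\mathrm{Dirichlet}(r,r,1+s-2r)$ and $B\sim\mathrm{Beta}(1+s,1+s)$ be independent. Set $Y=D_1+D_2B$. The third Dirichlet parameter is positive because $1+s=2r^2/s>2r$.

**Theorem 3 (Exact form of the peak).** *The variable $Y$ has a continuous density $h(y)\asymp\min(y,1-y)^{s-r}$ on $(0,1)$. There are constants $\kappa_d>0$ such that*
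$$P_m(x|\mu)\sim\kappa_{|x-\mu|}\;m^{s-1}\,h(\mu/m)\qquad\text{whenever}\qquad\frac{\min(\mu,m-\mu)}{|x-\mu|+1}\to\infty .$$
*They satisfy*
$$\kappa_0=\frac{2\,\Gamma(2s+1)}{\Gamma(s+1)\,\Gamma(s+2)^2},\qquad \lim_{d\to\infty}d^s\kappa_d=\frac{(s+1)(s+2)}{2(2s+1)}\,\varphi(s).$$
*Furthermore, for every $m$,*
$$\sum_{\mu=1}^mP_m(\mu|\mu)=-1+2\sum_{k=1}^m\binom{m-1}{k-1}\frac1{(k!)^2}\prod_{j=1}^{k-1}\bigl(2\pi-j(j-1)\bigr).\tag{1}$$

The proofs are in Appendices B.3 and B.4.

### 2.4 Parameter estimation and clustering

**Definition 3.** For $\mu\le\mu'$, let
$$\Delta(\mu,\mu')=\Delta(\mu',\mu)=m^{r-1}\min(\mu',m-\mu+1)^{s-r}(\mu'-\mu)^{1-s}.$$
Let $\mathcal A(\mu,\mu')=\sum_x\sqrt{P_m(x|\mu)P_m(x|\mu')}$ be the affinity of the two laws, and $\mathrm{TV}(\mu,\mu')$ their total variation distance.

**Theorem 4 (Separation of two modes).** *For all $m,\mu,\mu'$,*
$$\mathrm{TV}(\mu,\mu')\asymp-\log\mathcal A(\mu,\mu')\asymp\Delta(\mu,\mu').$$

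**Corollary 2 (Clustering and exact recovery).** *There are $c,C>0$ with the following properties.*

1. *Consider two equally likely clusters with conditionally independent BOS features of precision $\pi$, whose modes are $(\mu_j)$ and $(\mu'_j)$. The Bayes error for assigning an observation to its cluster lies between $\frac14e^{-C\sum_j\Delta(\mu_j,\mu_j')}$ and $\frac12e^{-c\sum_j\Delta(\mu_j,\mu_j')}$.*
2. *Let $\pi$ be known, $m\ge2$ and $p=P_m(\mu|\mu)$. From $N$ independent observations, the maximum likelihood estimator misses $\mu$ with probability at most $Ce^{-cNp}$. Every estimator errs with probability at least $\frac14e^{-CNp}$ at $\mu$ or at a neighbour of $\mu$.*

Exact recovery therefore takes order $m^{1-s}$ observations in the interior and $m^{1-r}$ at an end. Both are of smaller order than the number of categories.

**Unknown precision.** We use a shortest-interval estimator in the spirit of Venter [1967]. Fix an integer $k$. Among the shortest intervals of categories containing at least $k$ observations, choose one containing the most observations. Let $\hat\mu$ be its left end.

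**Theorem 5 (Optimal rate).** *Fix $\varepsilon\in(0,\frac12)$, $\eta>0$ and $k>1/s$. There are $c,C,m_0>0$, depending on $\pi,\varepsilon,\eta,k$, such that for all $m\ge m_0$ and $N\ge k$,*
$$\max_{\varepsilon m\le\mu\le(1-\varepsilon)m}\Pr\nolimits_\mu\left(|\hat\mu-\mu|>CmN^{-1/(1-s)}\right)\le\eta .$$
*For every estimator $\tilde\mu$, even one that knows $\pi$,*
$$\max_{\varepsilon m\le\mu\le(1-\varepsilon)m}\Pr\nolimits_\mu\left(|\tilde\mu-\mu|\ge\lfloor cmN^{-1/(1-s)}\rfloor\right)\ge\tfrac14 .$$

The choice of $k$ requires only a lower bound on $\pi$. The proofs for this subsection are in Appendix C.

### 2.5 Comparison with the GOD model

The GOD model makes all $m-1$ comparisons, each correct with probability $\pi'>\frac12$, and returns a category contradicting as few of them as possible. Moving away from $\mu$ on either side, the number of contradictions is a simple random walk that goes up with probability $\pi'$. The two walks are independent, as in change-point estimation [Hinkley and Hinkley, 1970]. Each stays strictly above its starting value with probability at least $2\pi'-1$.

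The GOD answer is thus correct with probability at least $(2\pi'-1)^2$ for every $m$. By Theorem 1, the BOS answer is correct with probability $O(m^{r-1})$. This quantifies the concern that led Michel et al. to their model.

## 3 Examples

The table gives some values of the exponents. Decimals are rounded.

| $\pi$ | Correct answer, interior | Correct answer, end | Sample size, interior | Relative error |
|---|---|---|---|---|
| $5/32$ | $m^{-3/4}$ | $m^{-0.605}$ | $m^{3/4}$ | $N^{-4/3}$ |
| $3/8$ | $m^{-1/2}$ | $m^{-0.388}$ | $m^{1/2}$ | $N^{-2}$ |
| $5/9$ | $m^{-1/3}$ | $m^{-0.255}$ | $m^{1/3}$ | $N^{-3}$ |
| $18/25$ | $m^{-1/5}$ | $m^{-0.151}$ | $m^{1/5}$ | $N^{-5}$ |

For $\pi=3/8$, a uniformly chosen true category is returned with probability asymptotic to $\kappa_0/\sqrt m$, with $\kappa_0\approx1.277$.

As a check on (1), direct enumeration gives
$$P_3(1|1)=P_3(3|3)=\frac{6+11\pi+\pi^2}{18},\qquad P_3(2|2)=\frac{3+5\pi+\pi^2}{9}.$$
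The three values add up to $1+\frac{16}9\pi+\frac29\pi^2$, in agreement with (1).

## 4 Conclusion

On a fine scale, the BOS distribution stays spread over the whole range and develops an integrable power singularity at $\mu$. The precision sets the exponent of this singularity. That exponent in turn governs the chance of a correct answer, the distance between two modes and the optimal estimation rate. The ends of the scale have a different exponent and are polynomially easier to recover.

Our constants are not uniform as $\pi$ approaches $0$ or $1$, and we have not analysed the joint maximum likelihood estimator of $(\mu,\pi)$. The log-concavity conjectures of Michel et al. are neither used nor settled here.

## A Generic proofs

### A.1 Chains of interval sizes

Consider an interval of size $n$, a given breakpoint, and one of the resulting pieces, of size $k$. The probability of drawing this breakpoint and keeping this piece is
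$$K_1(n,k)=\frac{qk+\pi n}{n^2}\quad\text{if the piece is the closest to }\mu,\qquad K_0(n,k)=\frac{qk}{n^2}\quad\text{otherwise.}$$
Put $K_2=2K_1$. For $1\le k<n$, let $G_i(n,k)$ be the sum of $\prod_jK_i(n_j,n_{j+1})$ over all decreasing chains from $n$ to $k$. Define
$$g_1(v)=\tfrac{1+r}2v^{-r}+\tfrac{1-r}2v^r,\qquad g_2(v)=\gamma v^{-1-s}+(2-\gamma)v^s,\qquad\gamma=\tfrac{(s+1)(s+2)}{2s+1}\in(0,2).$$

**Lemma 1 (Chain sums).** *We have $G_0(n,k)\asymp n^{-1-\pi}k^\pi$, and $nG_i(n,k)=g_i(k/n)e^{O(1/k)}$ for $i=1,2$. In particular,*
$$G_1(n,k)\asymp n^{r-1}k^{-r},\qquad G_2(n,k)\asymp n^sk^{-1-s}.$$
*There are numbers $\gamma_k=\gamma k^{-1-s}e^{O(1/k)}$ such that $G_2(n,k)\sim\gamma_kn^s$ whenever $n/k\to\infty$.*

*Proof.* Each intermediate size $j$ contributes a factor $q/j$ to a $K_0$-chain. Hence $n^2G_0(n,k)=qk\prod_{k<j<n}(1+q/j)\asymp k(n/k)^q$.

For $i\in\{1,2\}$, put $Q_n=nG_i(n,k)$ and $W_n=1+\sum_{k<j\le n}G_i(j,k)$. The first step of the chain gives
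$$nQ_n=i\Bigl[qk+\pi n+\sum_{k<j<n}(qj+\pi n)G_i(j,k)\Bigr].$$
Subtracting consecutive equations, we obtain
$$Q_{n+1}=\frac{(n+i)Q_n+i\pi W_n}{n+1},\qquad W_{n+1}=W_n+\frac{Q_{n+1}}{n+1}.$$
The matrix $M_n$ of this recursion has positive entries, and
$$M_n=I+A/n+O(n^{-2}),\qquad A=\begin{pmatrix}i-1&i\pi\\1&0\end{pmatrix}.$$

Let $\xi$ be a positive vector with comparable coordinates, and set $\xi(n)=(n/j)^A\xi$ for $n\ge j$. The off-diagonal entries of $A$ are positive, so the coordinates of $\xi(n)$ remain positive and comparable. Therefore $M_n\xi(n)=\xi(n+1)e^{O(n^{-2})}$ in each coordinate. By positivity these errors multiply, and
$$M_{n-1}\cdots M_j\,\xi=(n/j)^A\xi\;e^{O(1/j)}.\tag{2}$$

Since $(Q_{k+1},W_{k+1})=(i,1)e^{O(1/k)}$, the number $Q_n$ equals the first coordinate of $(n/k)^A(i,1)^{\mathsf T}$ up to a factor $e^{O(1/k)}$. The eigenvalues of $A$ are $\pm r$ for $i=1$, and $1+s,-s$ for $i=2$. Matching the initial value and derivative shows that this coordinate is $g_i(k/n)$.

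Finally, for $i=2$, apply (2) to $\xi=(Q_j,W_j)$. The upper and lower limits of $n^{-1-s}Q_n$ differ by a factor $e^{O(1/j)}$ for every $j$, so the limit $\gamma_k$ exists. This proves the last claim for bounded $k$. For $k\to\infty$ it follows from the estimate involving $g_2$. ∎

### A.2 Two-sided recursions

Fix an integer $\ell\ge1$. For $a,b\ge0$, write $n=a+b+\ell$ and $w=\min(a,b)+\ell$. For $i\in\{0,1\}$, define operators on arrays by
$$LF(a,b)=\sum_{a'<a}K_i(n,a'+b+\ell)F(a',b),\qquad RF(a,b)=\sum_{b'<b}K_1(n,a+b'+\ell)F(a,b').$$
The operators $L^+=L+L^2+\cdots$ and $R^+=R+R^2+\cdots$ have the same form, with $G$ in place of $K$.

**Lemma 2 (First turn).** *If $F=S+LF+RF$, then*
$$F=\underbrace{S+L^+S+R^+S}_{\text{direct part}}+\underbrace{R^+LF+L^+RF}_{\text{turning part}}.$$

*Proof.* By iteration, $F$ is the sum of all words in $L,R$ applied to $S$, and this sum is finite at each point. Cut each word containing both letters just after its first change of letter. ∎

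Let $T(n)$ and $\sigma(n)$ be the sums of $F$ and $S$ on the diagonal $a+b+\ell=n$. Given $(a,b)$, let $t_k$ be the sum of $F(a',b')$ over $a'<a$, $b'<b$, $a'+b'+\ell=k$. If $F\ge0$, then $t_k\le T(k)$, with equality for $\ell\le k\le\min(a,b)$.

**Lemma 3 (Reduction to diagonal sums).** *Suppose that $i=1$, $F=S+LF+RF$ and $0\le S\lesssim1/n$. Then*
$$T(n)=\sigma(n)+\sum_{\ell\le k<n}K_2(n,k)T(k)=\sigma(n)+\sum_{\ell\le k<n}G_2(n,k)\sigma(k)\lesssim(n/\ell)^s,\tag{3}$$
$$\text{direct part}\lesssim n^{r-1}w^{-r},\qquad\text{turning part}\asymp n^{r-1}\sum_{k\ge\ell}(w+k)^{-1-r}t_k,\tag{4}$$
$$F(a,b)\lesssim n^{r-1}w^{s-r}\ell^{-s}.\tag{5}$$

*Proof.* When $LF$ is summed over diagonal $n$, each entry of diagonal $k<n$ occurs exactly once. The same holds for $RF$. This gives the first equality in (3), and iteration gives the second. The bound follows from $\sigma\lesssim1$ and Lemma 1.

Next, $R^+S\lesssim n^{r-1}\sum_{k\ge a+\ell}k^{-1-r}\lesssim n^{r-1}w^{-r}$, and similarly for $L^+S$ and $S$. The coefficient of $F(a',b')$ in $R^+LF(a,b)$ is $G_1(n,j)K_1(j,k)$, where $j=a+b'+\ell\asymp a+k$. It is therefore of order $n^{r-1}(a+k)^{-1-r}$. Adding the symmetric term proves (4).

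Since $s<r$, we have $\sum_k(w+k)^{-1-r}k^s\lesssim w^{s-r}$. Together with (3), (4) and $w\ge\ell$, this gives (5). ∎

## B BOS Model proofs

The recursions below come from conditioning on the first breakpoint, as in Michel et al. [2024].

### B.1 A mode at the end of the scale

Let $E(a,b)=P_n(a+1|1)$, where $n=a+b+1$. The same probability applies when the target lies to the left of the interval, because the closest piece is again the leftmost one.

**Lemma 4.** $E(a,b)\asymp U(a,b):=n^{r-1}(a+1)^{-r}\bigl((b+1)/n\bigr)^\pi$.

*Proof.* We have $E=S+LE+RE$ with $\ell=1$, $i=0$ and $S=q/n^2+\mathbf 1_{\{a=0\}}\pi/n$. Every diagonal sum of $E$ equals $1$. Note that $U\asymp n^{r-1}(a+1)^{-r}$ for $a\le b$, and $U\asymp n^{-1-\pi}(b+1)^\pi$ for $a\ge b$.

Lemma 1 gives $S+R^+S\lesssim n^{r-1}(a+1)^{-1-r}$ and $L^+S\lesssim n^{-1-\pi}$. So the direct part is $\lesssim U$. Computing coefficients as in Lemma 3, we find
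$$R^+LE\asymp n^{r-1}\sum_{k\le n}k(a+k)^{-2-r}t_k,\qquad L^+RE\asymp n^{-1-\pi}\sum_{k\le n}(b+k)^{\pi-1}t_k.\tag{6}$$

For the lower bound, recall that $t_k=1$ when $k\le\min(a,b)$. Use the first sum if $1\le a\le b$, and the second if $1\le b\le a$. On the axes, use $E(0,0)=1$, $E(0,b)\ge G_1(n,1)$ and $E(a,0)\ge G_0(n,1)$.

For the upper bound, inserting $t_k\le1$ in (6) gives $E\lesssim n^{r-1}(a+1)^{-r}$ everywhere. This settles the case $a\le b$. It also gives $t_k\lesssim\min(1,b/k)$: for $k>2b$, the sum $t_k$ has at most $b$ terms, each with $a'\ge k/2$ and hence of size $O(1/k)$. For $a\ge b$, the two expressions in (6) are then $O(b/n^2)$ and $O(n^{-1-\pi}b^\pi)$. Both are $\lesssim U$. ∎

### B.2 Proof of Theorem 1

Fix $d=x-\mu\ge0$. Set $\ell=d+1$, $a=\mu-1$, $b=m-x$ and $F(a,b)=P_m(x|\mu)$. Then $n=m$ and $w=\min(x,m-\mu+1)$. With $\beta(b)=((b+1)/(b+\ell))^\pi$, the claim reads
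$$F(a,b)\asymp n^{r-1}w^{s-r}\ell^{-s}\beta(b).$$

If the breakpoint lies outside $[\mu,x]$, the piece containing $x$ also contains $\mu$. Hence $F=S+LF+RF$ with $i=1$, where $S$ collects the breakpoints in $[\mu,x]$:
$$S=\frac{q+\pi n}{n^2}\quad(d=0),\qquad S=\frac q{n^2}\Bigl[1+\sum_{j=0}^{d-1}(j+b+1)E(j,b)\Bigr]\quad(d\ge1).\tag{7}$$
By Lemma 4, the bracket is of order $(b+1)^rd^{1-r}$ if $d\le b+1$, and of order $(b+1)^\pi d^{1-\pi}$ otherwise. In all cases,
$$S\lesssim\beta(b)/n,\qquad\text{and}\qquad S\gtrsim\beta(b)/\ell\ \text{ if }n\le13\ell.\tag{8}$$
Thus Lemma 3 applies. Moreover $\sigma(k)\gtrsim1$ for $2\ell\le k<3\ell$, so (3) gives
$$T(n)\asymp(n/\ell)^s\qquad(n\ge3\ell).\tag{9}$$

**Upper bound.** If $b\ge\ell$, then $\beta(b)\asymp1$ and (5) suffices. Let $b<\ell$, so that $w\asymp\ell$. Since $\beta$ is nondecreasing, (8) and (4) bound the direct part by $O(n^{r-1}\ell^{-r}\beta(b))$. By (5), $t_k\lesssim bk^{r-1}\ell^{-r}$. The turning part is therefore $O(n^{r-1}\ell^{-r}b/\ell)$, and $b/\ell\lesssim\beta(b)$.

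**Lower bound.** If $\min(a,b)\ge6\ell$, keep the terms $\frac12\min(a,b)\le k\le\min(a,b)$ in (4) and apply (9). Otherwise $w\asymp\ell$, and there are three cases.

- If $a,b\le6\ell$, use $F\ge S$.
- If $b>6\ell$, keep the terms $\ell\le b'<2\ell$ of $R^+S$.
- If $a>6\ell$, keep the terms $a'<\ell$ of $L^+S$.

In each case, (8) and Lemma 1 give $F\gtrsim n^{r-1}\ell^{-r}\beta(b)$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

**Convergence.** Drive the discrete and continuous searches with the same uniform variables and accuracy indicators. Almost surely no cut equals $t$, so for each fixed $j$ the rescaled discrete interval after $j$ steps converges to the continuous one. In both searches, a step multiplies the expected diameter by at most $3/4$. Letting $j\to\infty$ proves convergence in law.

Theorem 1 gives $mP_m(x|\mu)\lesssim(m/(|x-\mu|+1))^r$. As $r<1$, no mass concentrates at a point, and both bounds of Theorem 1 pass to the limit. This gives the density and its estimate.

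**The law of $Z=Z_0$.** Given that the first cut is at $u$, the left piece is kept with probability $\pi+qu$. With $I(z)=\mathbb E\int_0^1v\,(1-v+vZ)^z\,dv$, we get
$$\varphi(z)=\Bigl(\frac\pi{z+1}+\frac q{z+2}\Bigr)\varphi(z)+qI(z)\qquad(z\ge0).\tag{10}$$
For an integer $z=k$, expanding the power gives
$$\bigl((k+1)^2-\pi\bigr)\varphi(k)=q\sum_{j=0}^k(j+1)\varphi(j).$$
Subtracting consecutive equations yields $k(k+1+\pi)\varphi(k)=(k-r)(k+r)\varphi(k-1)$. These are the moments of the stated beta product, and moments determine a law on $[0,1]$. ∎

For later use, (10) and the formula for $\varphi$ give $qI(z)=\varphi(z+1)(z+2+\pi)/(z+2)$. Both sides are analytic for $\operatorname{Re}z>-1$, since $1-v\le1-v+vZ\le1$. Taking $z=s-1$,
$$qI(s-1)=\tfrac12(s+2)\varphi(s).\tag{11}$$

**Proof of Corollary 1.** Suppose that a nontrivial finite linear combination of the densities vanishes. It must involve some target $t$. Among the terms with this target, take the one with the largest precision. Its density is of order $|x-t|^{-s}$ near $t$, or $|x-t|^{-r}$ if $t\in\{0,1\}$. The other terms with target $t$ are of smaller order, since $r$ and $s$ increase strictly with $\pi$. All remaining terms are bounded near $t$. This is a contradiction. ∎

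### B.4 Proof of Theorem 3

We keep the notation of B.2. In Steps 1, 2 and 4, the distance $d$ may vary along the sequences considered.

**Step 1: diagonal sums.** Put $\kappa_d=\sum_{k\ge\ell}\gamma_k\sigma(k)$, which is of order $\ell^{-s}$ by (8). For $M\ge1$, the terms $k>M\ell$ contribute $O(n^s(M\ell)^{-s})$ both to $\kappa_dn^s$ and to the last sum in (3). For the other terms, $G_2(n,k)\sim\gamma_kn^s$ uniformly as $n/\ell\to\infty$. Letting $M\to\infty$ gives
$$T(n)\sim\kappa_dn^s\qquad(n/\ell\to\infty).\tag{12}$$

**Step 2: position on a diagonal.** Let $V$ have density $2(qv+\pi)v^s$ on $(0,1)$. Its integral is $1$ because $s(s+1)=2\pi$. Let $\chi$ be an independent fair bit. The equation
$$Y'\overset{d}{=}VY'+\chi(1-V),\tag{13}$$
with $Y'$ independent of $(V,\chi)$, has a unique solution in law on $[0,1]$. Indeed, its right side contracts the Wasserstein distance $W_1$ by the factor $\mathbb EV<1$. The solution is symmetric about $\frac12$.

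Let $\nu_n$ give mass $F(a,b)/T(n)$ to $a/n$, for $a+b+\ell=n$. The recursion for $F$ expresses $\nu_n$ as a mixture. One component has weight $\sigma(n)/T(n)=o(1)$. The others are the images of $\nu_k$ under
$$y\mapsto\tfrac kny\qquad\text{and}\qquad y\mapsto\tfrac kny+1-\tfrac kn,$$
each with weight $K_1(n,k)T(k)/T(n)$. These weights are $O(1/n)$. By (12), they are asymptotic to $(qv+\pi)v^s/n$ when $k/n\to v>0$. Consequently $e=\limsup_{n/\ell\to\infty}W_1(\nu_n,\mathrm{law}(Y'))$ satisfies $e\le e\,\mathbb EV$. Thus $\nu_n\to\mathrm{law}(Y')$.

**Step 3: identification of $Y'$.** For $z>0$, let $\Lambda(z)=\mathbb E(z+Y')^{-1-s}$. Equation (13) becomes
$$\Lambda(z)=\sum_{j=0}^1\int_z^\infty\Bigl(q\frac{z+j}{\zeta+j}+\pi\Bigr)\frac{\Lambda(\zeta)}{\zeta+j}\,d\zeta .$$
Differentiating twice,
$$\Lambda''+\Bigl(\frac1z+\frac1{z+1}\Bigr)\Lambda'-\pi\Bigl(\frac1{z^2}+\frac1{(z+1)^2}\Bigr)\Lambda=0.$$
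Infinity is a regular singular point, with solutions of orders $z^s$ and $z^{-1-s}$. So $\Lambda$ is the only solution asymptotic to $z^{-1-s}$. Substituting $\Lambda=(z(z+1))^{-r}\Psi$ gives the hypergeometric equation
$$z(z+1)\Psi''+(1-2r)(2z+1)\Psi'+2r(r-1)\Psi=0 .$$
Put $\lambda=1+s-2r$. The solution asymptotic to $z^{-\lambda}$ is
$$z^{-\lambda}\,{}_2F_1(\lambda,1+s;2+2s;-1/z)=\mathbb E(z+B)^{-\lambda},$$
where the equality is Euler's integral.

For a Dirichlet vector with parameters $\alpha_j$, and $c_j>0$, one has the classical identity $\mathbb E(\sum c_jD_j)^{-\sum\alpha_j}=\prod c_j^{-\alpha_j}$. Applying it conditionally on $B$, with $(c_0,c_1,c_2)=(z,z+1,z+B)$, gives
$$\Lambda(z)=z^{-r}(z+1)^{-r}\,\mathbb E(z+B)^{-\lambda}=\mathbb E(z+Y)^{-1-s}.$$
Expanding in $1/z$ shows that $Y'$ and $Y$ have the same moments, hence the same law.

**Step 4: individual probabilities.** Take a sequence with $a\le b$, $a/\ell\to\infty$ and $b/a\to\tau\in[1,\infty]$. By (3) and Steps 1–3, the measures
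$$\frac1{\kappa_da^{1+s}}\sum_{a',b'}F(a',b')\,\delta_{(a'/a,\,b'/a)}$$
converge vaguely on $[0,\infty)^2$. Their limit $\mathfrak m$ is the image of $\rho^sd\rho\otimes\mathrm{law}(Y)$ under $(\rho,y)\mapsto(\rho y,\rho(1-y))$.

Divide the identity of Lemma 2 by $\kappa_dn^{r-1}a^{s-r}$. By (4), the direct part contributes $O((\ell/a)^s)=o(1)$. The turning part becomes an integral against the measures above, over $u<1$, $v<b/a$. By Lemma 1, its integrand converges locally uniformly to $J(1+v)+J(u+\tau)$, where
$$J(j)=\Bigl[\frac{1+r}2+\frac{1-r}2\Bigl(\frac j{1+\tau}\Bigr)^{2r}\Bigr]\frac{q(u+v)+\pi j}{j^{2+r}},\qquad J(\infty)=0.$$
The lines $u=1$ and $v=\tau$ are $\mathfrak m$-null. By (3) and (4), the diagonals $k>Ma$ contribute $O(M^{s-r})$, which tends to $0$ as $M\to\infty$. The integrals therefore converge to a positive finite limit depending only on $\tau$.

The case $b\le a$ is symmetric, because $\mathfrak m$ is. We have thus found a positive symmetric function $\psi$ on $[0,1]$ such that
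$$\frac{F(a,b)}{\kappa_dn^{r-1}\min(a,b)^{s-r}}\to\psi(y)\qquad\text{whenever }a/n\to y\text{ and }\min(a,b)/\ell\to\infty .$$
Since this holds along every such sequence, $\psi$ is continuous. Set $h(y)=\min(y,1-y)^{s-r}\psi(y)$. Passing to subsequences gives the asymptotic formula of the theorem. For $d=0$, it shows that $nF(a,b)/T(n)-h(a/n)\to0$ uniformly for $a/n$ in compact subsets of $(0,1)$. By Steps 2 and 3, $h$ is the density of $Y$.

**Step 5: formula (1) and $\kappa_0$.** For $d=0$, (3) reads
$$n^2T(n)=n(q+\pi n)+2\sum_{k<n}(qk+\pi n)T(k).$$
Regard $\mathcal T=\sum_nT(n)z^n$ as a series in $\omega=z/(1-z)$. Since $z\frac{d}{dz}=\omega(1+\omega)\frac d{d\omega}$, the recursion becomes
$$\omega(1+\omega)\mathcal T''+\mathcal T'-2\pi\mathcal T=1+2\pi\omega .$$
Hence $\Phi=1+\pi(\mathcal T+\omega)$ solves the homogeneous equation. Its coefficients in $\omega$ satisfy $c_0=1$ and $(k+1)^2c_{k+1}=(2\pi-k(k-1))c_k$. As $[z^m]\omega^k=\binom{m-1}{k-1}$, this proves (1).

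The same coefficients and Pfaff's transformation give
$$\Phi={}_2F_1(-1-s,s;1;-\omega)=(1-z)^{-1-s}\,{}_2F_1(-1-s,1-s;1;z).$$
By Gauss's formula, the last series converges absolutely at $z=1$ to $\Gamma(1+2s)/(\Gamma(s+2)\Gamma(s))$. The coefficients of $(1-z)^{-1-s}$ increase and are asymptotic to $n^s/\Gamma(s+1)$. Dominated convergence in the product gives
$$\kappa_0=\frac{\Gamma(1+2s)}{\pi\,\Gamma(s+2)\Gamma(s)\Gamma(s+1)}.$$
This is the stated value, since $\pi=s(s+1)/2$.

**Step 6: large $d$.** Insert (7) in the definition of $\kappa_d$ and sum first over $k\ge b+\ell$. Uniformly in $b$,
$$\sum_{k\ge b+\ell}\gamma_kk^{-2}\sim\frac{\gamma}{s+2}(b+d)^{-s-2}.$$
The term $1$ in the bracket of (7) contributes $O(d^{-1-s})$. Group the other terms by $i=j+b+1$. With $X_i\sim P_i(\cdot|1)$, this gives
$$\kappa_d\sim\frac{q\gamma}{s+2}\sum_{i\ge1}i\;\mathbb E\bigl[\mathbf 1_{\{X_i\le d\}}(d+i-X_i)^{-s-2}\bigr].$$
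The $i$-th term is at most $i\max(i,d)^{-s-2}$. Theorem 2 and dominated convergence, with $i=\rho d$, yield
$$d^s\kappa_d\to\frac{q\gamma}{s+2}\;\mathbb E\int_0^{1/Z}\frac{\rho\,d\rho}{(1+\rho(1-Z))^{s+2}} .$$
The substitution $v=\rho/(1+\rho(1-Z))$ turns the expectation into $I(s-1)$. By (11), the limit is $\gamma\varphi(s)/2$. ∎

## C Estimation proofs

**Lemma 5.** *If $x\ne\mu$, then $P_m(x|\mu)\le qP_m(x|x)$.*

*Proof.* Fix a sequence of breakpoints and pieces leading to $x$. Given its breakpoint, a step keeping a fraction $\rho$ of the interval has probability $q\rho+\pi$ under the target $x$, and at most this under $\mu$. Under $\mu$, the step that discards $\mu$ has probability $q\rho\le q(q\rho+\pi)$. ∎

### C.1 Proof of Theorem 4

Let $\delta=\mu'-\mu\ge1$ and $w=\min(\mu',m-\mu+1)$.

**Upper bound.** Run the two searches with the same randomness. They coincide unless some breakpoint falls in $[\mu,\mu']$. As a function of $a=\mu-1$ and $b=m-\mu'$, the probability $F$ of this event satisfies $F=S+LF+RF$, with $i=1$, $\ell=\delta+1$ and $S=\ell/n$. Applying (5) to $F/\ell$ gives
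$$1-\mathcal A\le\mathrm{TV}\le F\lesssim\Delta .$$

**Lower bound.** We use $1-\mathcal A=\frac12\sum_x\bigl(\sqrt{P_m(x|\mu)}-\sqrt{P_m(x|\mu')}\bigr)^2$. Let $\theta\le\frac14$ and $\delta\ge1/\theta$. For $\mu\le x\le\mu+\theta\delta$, Theorem 1 gives
$$P_m(x|\mu)\gtrsim m^{r-1}w^{s-r}(\theta\delta)^{-s},\qquad P_m(x|\mu')\lesssim m^{r-1}w^{s-r}\delta^{-s},$$
with constants independent of $\theta$. Fix $\theta$ so small that the first probability is at least twice the second. Summing over these $x$ gives $1-\mathcal A\gtrsim\Delta$.

If $\delta<1/\theta$, keep only $x=\mu$. Lemma 5 and Theorem 1 give $1-\mathcal A\gtrsim P_m(\mu|\mu)\gtrsim\Delta$.

Finally, Theorem 1 gives $P_m(x|\mu)\gtrsim m^{-1}(\min(x,m-x+1)/m)^\pi$ for every $\mu$. Hence $\mathcal A\gtrsim1$, and so $-\log\mathcal A\asymp1-\mathcal A$. ∎

### C.2 Proof of Corollary 2

For two equally likely laws $P,P'$ with affinity $\mathcal A$, the Bayes error is $\frac12\sum\min(P,P')$. By Le Cam's inequalities it lies between $\mathcal A^2/4$ and $\mathcal A/2$. Affinities multiply over independent coordinates. Theorem 4 therefore proves part 1. It also proves the lower bound in part 2, because $\Delta(\mu,\mu\pm1)\asymp p$.

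If $|\mu'-\mu|=\delta\ge1$, the minimum appearing in $\Delta$ is at most $2\delta\min(\mu,m-\mu+1)$. Thus $\Delta(\mu,\mu')\gtrsim p\,\delta^{1-r}$. By Markov's inequality for the square root of the likelihood ratio, $\mu'$ has likelihood at least that of $\mu$ with probability at most $\mathcal A(\mu,\mu')^N$. The error probability is therefore at most $2\sum_{\delta\ge1}e^{-cNp\delta^{1-r}}$. This is $O(e^{-cNp})$ when $Np\ge1$, and the claim is trivial otherwise. ∎

### C.3 Proof of Theorem 5

Here constants may also depend on $\varepsilon$ and $k$. Put $b_N=mN^{-1/(1-s)}$. Let $N_x$ be the number of observations equal to $x$, and let $\lambda_x=\mathbb EN_x$. By Theorem 1,
$$\lambda_x\lesssim b_N^{s-1}(|x-\mu|+1)^{-s},\tag{14}$$
with a matching lower bound for $|x-\mu|\le\varepsilon m/2$.

**Small $b_N$.** As $b_N\to0$, we have $\lambda:=\lambda_\mu\to\infty$. Choose $d_0\ge2$ such that $2e\lambda_x/\lambda\le|x-\mu|^{-s/2}$ whenever $|x-\mu|\ge d_0$. For these $x$, the binomial tail bound gives
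$$\Pr(N_x\ge\lambda/2)\le(2e\lambda_x/\lambda)^{\lambda/2}\le|x-\mu|^{-s\lambda/4}.$$
The sum of these bounds tends to $0$.

For $0<|x-\mu|<d_0$, Lemma 5 and Theorem 3 give $\lambda_x\le(1-\pi/2)\lambda$ once $m\ge m_0$. By Chebyshev's inequality, with probability tending to $1$, we have $N_\mu>(1-\pi/4)\lambda>N_x$ for all $x\ne\mu$, and $N_\mu\ge k$. Then $\hat\mu=\mu$. So there is $b_*>0$ such that $\Pr(\hat\mu\ne\mu)\le\eta$ whenever $b_N<b_*$.

**The case $b_N\ge b_*$.** Let $M$ be a large constant and take $C\ge2M/\varepsilon$. If $Mb_N>\varepsilon m/2$, then $Cb_N>m$ and there is nothing to prove. Otherwise the expected number of observations in $[\mu,\mu+Mb_N]$ is $\gtrsim M^{1-s}$. Fix $M$ so that this interval contains at least $k$ observations with probability at least $1-\eta/2$.

On that event, $|\hat\mu-\mu|>Cb_N$ forces $k$ observations to lie within $Mb_N$ of each other, all at distance at least $Cb_N/2$ from $\mu$. Take a union bound over the distance $d$ from $\mu$ to the nearest of them. By (14), the probability is at most a constant times
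$$\sum_{d\ge Cb_N/2}(2Mb_N+1)^{k-1}\bigl(b_N^{s-1}d^{-s}\bigr)^k\lesssim(2M+1/b_*)^{k-1}C^{1-sk}.$$
Since $sk>1$, this is below $\eta/2$ for large $C$.

**Lower bound.** We may assume that $\lfloor cb_N\rfloor\ge1$. For small $c$, the allowed range contains two modes at distance $2\lfloor cb_N\rfloor$. By Theorem 4, the laws of the two samples are at total variation distance $O(N(cb_N/m)^{1-s})=O(c^{1-s})$, which is at most $\frac12$ for small $c$. No estimate is at distance less than $\lfloor cb_N\rfloor$ from both modes. The two error probabilities therefore add up to at least $\frac12$. ∎
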